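# The Limits of Sharpness-Aware Minimization: Bouncing Across Lopsided Ravines and Drifting Towards Sharp Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

On a convex quadratic, Sharpness-Aware Minimization (SAM) almost surely converges to a two-cycle along the direction of largest curvature. We determine how far this extends to a nondegenerate minimum of a smooth loss, for small step size $\eta$ and neighborhood size $\rho$. There are two obstructions, and neither disappears as $\eta,\rho\to0$.

First, if $\eta/\rho$ is below an explicit constant, which is positive for generic losses, then almost no trajectory converges to a two-cycle. Second, if the Hessian eigenvalues are distinct and strictly violate an explicit inequality, then some strongly convex loss with that Hessian has attracting cycles orthogonal to the top eigenvector. Such spectra exist exactly when $\lambda_2/\lambda_1>(2\sqrt2-2)^{1/2}\approx0.91$. When $\eta/\rho$ is above the constant and the inequality holds, almost every trajectory converges to the two-cycle. We use the second obstruction to build a loss on which full-batch SAM drifts to the sharpest global minimum and stays there.

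## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. Explanations of this choice often begin with the dynamics on a quadratic approximation of the loss, and then treat higher derivatives as a slow perturbation. The second step is justified only if the perturbation leaves the fast dynamics intact.

We examine this step for *Sharpness-Aware Minimization* (Foret et al., 2021), which updates the parameters of a loss $\ell$ by

$$
w_{t+1}=w_t-\eta\nabla\ell\left(w_t+\rho\frac{\nabla\ell(w_t)}{\|\nabla\ell(w_t)\|}\right). \tag{1}
$$

Bartlett, Long and Bousquet (2023, Theorem 2) analyzed $\ell(w)=\frac12\sum_i\lambda_iw_i^2$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$ and $\eta<1/(2\lambda_1)$. They proved that almost every trajectory converges to the two-cycle $\pm\frac{\eta\rho\lambda_1}{2-\eta\lambda_1}e_1$. They also showed that, on a smooth loss, one step from this cycle includes a descent step on the largest Hessian eigenvalue.

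Their convergence proof uses a potential whose stationary points are oscillations along the eigenvectors. They left open whether SAM avoids the suboptimal stationary points when the loss is only locally quadratic, and suggested that a stochastic version does. We answer this question for the deterministic update, and find the step sizes for which the two-cycle survives.

In Sections 3 and 4, we identify a critical ratio $c_*$ and a spectral quantity $\Delta_2$. Below the critical ratio, convergence to a two-cycle has probability zero. Above it, this has probability one, provided that $\Delta_2>0$. In Section 5, we show that the proviso is needed: when $\Delta_2<0$, SAM can be trapped along the second eigenvector. Whether this can happen depends on the eigenvalues *below* the second.

In Section 6, we use the trap to reverse the drift towards wide minima. In Section 7, we list some questions that remain.

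## 2 Additional Related Work

The closest result for non-quadratic losses is due to Wen, Ma and Li (2023). They show that SAM aligns with the top eigenvector and tracks the gradient flow of the top eigenvalue along a manifold of minimizers. They require $\eta\ln(1/\rho)$ and $\rho/\eta$ to be sufficiently small, and make a nondegeneracy assumption on the trajectory. At an isolated minimum, we find the exact range of $\rho/\eta$ in which the two-cycle attracts, and replace the assumption on the trajectory by a sharp condition on the spectrum.

Si and Yun (2023), Adly and Le (2026) and Oikonomou and Loizou (2026) show that a constant $\rho$ can keep SAM from reaching a stationary point. Dai, Ahn and Sra (2023) study the role of the normalization, and Long and Bartlett (2024) derive an edge of stability for SAM. Luo et al. (2024) report that alignment with the top eigenvector is often poor in practice. He, Huang and Yuan (2019) observe that minima of deep networks are often asymmetric.

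We borrow several ideas. Our potential is the small-step limit of the one introduced by Bartlett et al. (2023). Arora, Li and Panigrahi (2022) analyzed the limiting map, which is normalized gradient descent on a quadratic; the first two parts of Lemma 7 are perturbed versions of their monotonicity lemmas. The passage from local instability to almost sure avoidance follows Lee et al. (2019). The principle that a periodic orbit with no dominant direction can be perturbed into a sink or a source comes from Mañé (1982) and Bonatti, Díaz and Pujals (2003). They perturb general maps in the $C^1$ topology, while we perturb a loss in the $C^\infty$ topology. Section 6 also exploits delayed loss of stability (Neishtadt, 1987).

## 3 SAM near a Smooth Minimum: Bouncing Across Lopsided Ravines

Let $\ell$ be $C^\infty$ near the origin of $\mathbb R^d$, where $d\ge2$, with

$$
\nabla\ell(0)=0,\qquad \nabla^2\ell(0)=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1>\lambda_2\ge\dots\ge\lambda_d>0 .
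$$

A trajectory stops if it reaches a point with zero gradient. A *two-cycle* is a pair of points with nonzero gradient that (1) exchanges. A periodic orbit is *attracting* if the Jacobian of the update over one period has spectral radius less than one. In that case its basin is open.

Let $\sigma=D^3\ell(0)(e_1,e_1,e_1)$, which measures how lopsided the ravine is, and define

$$
c_*=\frac{|\sigma|}{\min_{j\ge2}\sqrt{\lambda_j^4+(\lambda_1^2-\lambda_j^2)^2}},
\qquad
\Delta_i=\lambda_1^2(\lambda_1^2-\lambda_i^2)-\max_j\lambda_j^2(\lambda_i^2-\lambda_j^2)\quad(i\ge2).
$$

Note that $\Delta_2\le\dots\le\Delta_d$ and $\Delta_d>0$. Our first theorem is a zero-one law.

**Theorem 1.** *There is a ball $U$ centered at the origin such that, for each $c>0$, the following hold for all sufficiently small $\eta,\rho>0$ when $w_0$ has a density on $U$.*

1. *If $c<c_*$ and $\eta\le c\rho$, then almost surely the iterates do not converge to any two-cycle.*
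2. *If $c>c_*$, $\eta\ge c\rho$ and $\Delta_2>0$, then almost surely the iterates converge to an attracting two-cycle. It does not depend on $w_0$, and its points are*
$$
\left(\pm\frac{\eta\rho\lambda_1}{2}-\frac{\rho^2\sigma}{2\lambda_1}\right)e_1+O(\eta^2\rho).
$$

For example, the loss $e^{w_1}-w_1+w_2^2/4$ has its transition at $\eta/\rho=4/\sqrt{10}$.

The condition on $\Delta_2$ enters through the next theorem, which assumes no relation between $\eta$ and $\rho$.

**Theorem 2.** *Let $V=\mathrm{span}\{e_i:i\ge2,\ \Delta_i>0\}$. There is a $\delta>0$ such that, for all sufficiently small $\eta,\rho>0$, if $w_0$ has a density on $U$, then almost surely $\nabla\ell(w_t)/\|\nabla\ell(w_t)\|$ is at distance more than $\delta$ from $V$ for infinitely many $t$.*

The condition cannot be removed.

**Theorem 3.** *Let $\lambda_1>\lambda_2>\lambda_3\ge\dots\ge\lambda_d>0$ satisfy $\Delta_2<0$, and let $c>0$. There are a strongly convex $C^\infty$ loss $\ell$ on $\mathbb R^d$, with minimum $\ell(0)=0$, Hessian $\nabla^2\ell(0)=\Lambda$ and $c_*=0$, and a sequence $\rho_m\to0$, with the following property. For every $m$, SAM with $\rho=\rho_m$ and $\eta=c\rho_m$ has an attracting periodic orbit, within $O(\eta\rho)$ of the origin, on which all iterates and gradients are multiples of $e_2$.*

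The maximum in $\Delta_i$ is at most $\lambda_i^4/4$. So Theorem 2 covers every eigenvalue below $(2\sqrt2-2)^{1/2}\lambda_1$, for every loss. Taking $\lambda_3^2=\lambda_2^2/2$ in Theorem 3 shows that this constant is the best possible.

Informally, both obstructions come from the center of the bounce. The quadratic term pulls the center towards the minimum at a rate of order $\eta$, and the cubic term pushes it away at a rate of order $\rho$. When the bounce is far off center, every other iterate has a small gradient, and the normalization magnifies the transverse components. This destabilizes the bounce along $e_1$. During an off-center bounce along $e_2$, it can make a flatter component grow faster than the first, and an exponentially weak coupling then suffices to cancel the growth of the first.

## 4 Proofs of Theorems 1 and 2

Rescaling $\ell$ and $\eta$, and reflecting $e_1$ if necessary, we assume that $\lambda_1=1$ and $\sigma\ge0$. Write

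$$
k_i=\lambda_i^2,\qquad A=\Lambda^2,\qquad \epsilon=\eta+\rho,\qquad \tau_*=\Big(1-2\max_jk_j(1-k_j)\Big)^{1/2},
$$

so that $c_*=\sigma/\tau_*$. We always take $\epsilon$ sufficiently small. The letters $C$ and $a$ denote large and small positive constants, which may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\ell$ and, from Section 4.4 on, on $c$.

We use the rescaled gradient as a coordinate:

$$
v=\frac{\nabla\ell(w)}{\eta\rho},\qquad r=\|v\|,\qquad n=\frac vr,\qquad P=I-nn^\top .
$$

Let $F$ be the update in this coordinate, and let $T(n)$ be the vector $D^3\ell(0)(n,n,\cdot)$.

### 4.1 Basic properties

The first lemma reduces SAM to a small perturbation of the map $v\mapsto v-An$.

**Lemma 4.** *There are a ball $U$ and a constant $R\ge8$ with these properties.*

1. *The update maps $U\setminus\{0\}$ into $U$, and every infinite trajectory in $U$ has $r_t\le R$ for all large $t$.*
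2. *For $r\le2R$, $F$ is a smooth function of $(r,n,\eta,\rho)$, including at $r=0$ and $\epsilon=0$, and*
$$
F(v)=v-An-\eta\Lambda v-\tfrac\rho2\Lambda T(n)+O(\epsilon^2), \tag{2}
$$
$$
r\,DF(v)=rI-AP+O(\epsilon). \tag{3}
$$
3. *Preimages in $U$ of null sets are null. In particular, almost every trajectory is infinite.*

*Proof.* The gradient used in (1) is $H_1w+\rho H_2n$, where $H_1$ and $H_2$ are averages of Hessians and $n=H_1w/\|H_1w\|$. If $U$ is small, both matrices are close to $\Lambda$. Then $\|H_i\|\le2$, $w^\top H_1w\ge a\|w\|^2$ and $w^\top H_2n\ge a\|w\|$. For $\eta\le a/4$, this gives

$$
\|w_{t+1}\|^2\le\|w_t\|^2-\eta(\|w_t\|+\rho)(a\|w_t\|-4\eta\rho).
$$

So $\|w_t\|^2$ drops by at least $\eta^2\rho^2$ when $\|w_t\|\ge5\eta\rho/a$. Otherwise, the step has length $O(\eta\rho)$. This proves part 1.

For part 2, write $\nabla\ell(w)=H(w)w$, where $H(w)=\int_0^1\nabla^2\ell(sw)\,ds$, and put $w=\eta\rho z$. Then $v=H(\eta\rho z)z$, so $z=\Lambda^{-1}v+O(\eta\rho)$ is smooth in $(v,\eta,\rho)$. The update is

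$$
z\mapsto z-H\big(\rho(n+\eta z)\big)(n+\eta z).
$$

Hence $F(v)=\Phi(v,n,\eta,\rho)$ for a smooth $\Phi$, and Taylor's theorem gives (2). Since $r\,DF=r\,\partial_v\Phi+(\partial_n\Phi)P$, we also get (3).

For part 3, it suffices to show that the Jacobian is invertible almost everywhere. With $\tilde w=w+\rho n$, the Jacobian of (1) is

$$
I-\nabla^2\ell(\tilde w)\left(\eta I+P\nabla^2\ell(w)/r\right), \tag{4}
$$

which is invertible for $r\ge8$. For $r\le8$, the function $\det(r\,DF)$ is smooth in $(r,n,\eta,\rho)$. At $\epsilon=0$ it is a monic polynomial of degree $d$ in $r$. Its $d$th derivative in $r$ is therefore positive for small $\epsilon$, so it has at most $d$ zeros on each ray. ∎

### 4.2 SAM as approximate descent

Define $J(v)=v^\top A^{-1}v-\|v\|$ and $E_t=r_{t+1}(1+n_t^\top n_{t+1})\ge0$. The next lemma shows that $J$ decreases unless SAM is nearly bouncing along an eigenvector.

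**Lemma 5.** *Along an infinite trajectory with $r_t\le R$ for all $t$,*

$$
J(v_{t+1})-J(v_t)=-E_t+O(\epsilon), \tag{5}
$$
$$
r_{t+1}(n_t+n_{t+1})=O(\sqrt{E_t}),\qquad An_t=(r_t+r_{t+1})n_t+O(\sqrt{E_t}+\epsilon). \tag{6}
$$

*There is a constant $C_J$ such that $J(v_t)\le C_J\sqrt\epsilon$ for all large $t$.*

*Proof.* By (2), the quadratic term of $J$ changes by

$$
(v_{t+1}+v_t)^\top A^{-1}(v_{t+1}-v_t)=-v_{t+1}^\top n_t-r_t+O(\epsilon),
$$

which gives (5). Next, $r_{t+1}^2\|n_t+n_{t+1}\|^2=2r_{t+1}E_t$ and $An_t=v_t-v_{t+1}+O(\epsilon)$, which give (6).

Multiplying the second equation of (6) by $n_t^\top A^{-1}$ shows that

$$
J(v_t)=r_t\left(r_t\,n_t^\top A^{-1}n_t-1\right)\le C(\sqrt{E_t}+\epsilon).
$$

So, by (5), $J$ drops by at least $\epsilon$ whenever it exceeds a large multiple of $\sqrt\epsilon$. It never rises by more than $O(\epsilon)$ in one step. ∎

Call an infinite trajectory *settled* if $r_t\le R$ and $J(v_t)\le C_J\sqrt\epsilon$ for all $t\ge0$. Every infinite trajectory in $U$ has a settled tail.

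### 4.3 Avoiding the flatter directions

Let $\epsilon\le\delta$. Call a settled trajectory *trapped* if $\mathrm{dist}(n_t,V)\le\delta$ for all $t$. Such a trajectory need not converge, and it may pass arbitrarily close to the singularity at $v=0$. We will show that $e_1$ is nevertheless its most unstable direction.

On a trapped trajectory, $n_t^\top A^{-1}n_t\ge(1-\delta^2)/k_2$. For small $\delta$, the bound on $J$ then gives $r_t\le(1+k_2)/2<1$. Let $\bar n_t$ be the normalized projection of $n_t$ onto $V$, and set

$$
M_t=r_tI-A(I-\bar n_t\bar n_t^\top).
$$

This matrix multiplies $e_1$ by $r_t-1$ and preserves $e_1^\perp$. For a block of consecutive times, define

$$
\omega=\frac{\max\left\{\prod r_t,\ \big\|\prod M_t|_{e_1^\perp}\big\|\right\}}{\prod(1-r_t)},
$$

with later matrices on the left. This quantity is submultiplicative under concatenation of blocks. For a single step, it is at most a constant $C_0\ge1$.

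**Lemma 6.** *There is an $N$ such that, for all small enough $\delta$, every block of $N$ steps of a trapped trajectory has $\omega\le1/4$.*

*Proof.* First consider an *ideal* block. This consists of numbers $r_t\ge0$ and unit vectors $n_t\in V$ that satisfy (6) without the error terms.

Suppose that $r_{t+1}>0$. Then $n_{t+1}=-n_t$ is an eigenvector with eigenvalue $k_i=r_t+r_{t+1}$, where $\Delta_i>0$. The matrix $M_{t+1}M_t$ is symmetric, and its eigenvalues on $e_1^\perp$ are

$$
r_tr_{t+1}+k_j(k_j-k_i),\qquad j\ge2 .
$$

Meanwhile, $(1-r_t)(1-r_{t+1})=r_tr_{t+1}+1-k_i$. We have $k_j|k_j-k_i|<1-k_i$ for every $j\ge2$: this is immediate if $k_j\ge k_i$, and follows from $\Delta_i>0$ otherwise. So the pair of steps has $\omega\le\omega_0$, for a constant $\omega_0<1$.

In an ideal block, $r_t>0$ implies $r_{t+2}>0$. Indeed, $r_{t+2}=r_t$ if $r_{t+1}>0$, and $r_{t+2}$ is an eigenvalue of $A$ otherwise. Also, two consecutive radii cannot both vanish. An ideal block of length $L$ therefore splits into pairs of the above kind and at most two single steps. Fix $L$ with $C_0^2\omega_0^{L/2-1}\le1/4$.

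By (6), any limit of trapped blocks of length $L$, as $\delta\to0$ and $\max E_t\to0$, is ideal. By compactness, there is a $\delta_1>0$ such that a trapped block of length $L$ has $\omega\le1/2$ whenever $\delta\le\delta_1$ and $\max E_t\le\delta_1$.

Now take $m$ consecutive blocks of length $L$. If $mL\epsilon\le1$, then (5) gives $\sum E_t\le C_1$, with $C_1$ independent of $m$. At most $C_1/\delta_1$ of the blocks contain a step with $E_t>\delta_1$. Hence their union has

$$
\omega\le2^{-m}(2C_0^L)^{C_1/\delta_1}.
$$

Choose $m$ to make this at most $1/4$, put $N=mL$, and require $\delta\le\min\{\delta_1,1/N\}$. ∎

*Proof of Theorem 2.* Let $\xi_t=\tilde v_t-v_t$ be the difference of two trapped trajectories, and put $B=4C_0^N$. Since $V\perp e_1$, we have $|\xi_{t,1}|\le\delta(2r_t+\|\xi_t\|)$. So, for small $\delta$, the inequality $\|\xi_t\|\le B|\xi_{t,1}|$ implies $\|\xi_t\|\le4B\delta r_t$. The two points are then much closer to each other than to the singularity, and (3) gives

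$$
r_t\,\xi_{t+1}=(M_t+O(B\delta))\,\xi_t. \tag{7}
$$

Suppose that $\xi_t$ is nonzero and lies in the cone $\|\xi_\perp\|\le|\xi_1|$, where $\xi_\perp$ is the component in $e_1^\perp$. Without the error term in (7), the next $N$ differences would satisfy $\|\xi\|\le(B/2)|\xi_1|$. By Lemma 6, the last would satisfy $\|\xi_\perp\|\le|\xi_1|/4$, with $|\xi_1|$ at least quadrupled.

The matrices $M_t$ are bounded, $1-r_t$ is bounded below, and $N$ is fixed. So, for small $\delta$, induction over these steps shows that $\|\xi\|\le B|\xi_1|$ persists, that $\xi_{t+N}$ is again in the cone, and that $|\xi_{t+N,1}|\ge2|\xi_{t,1}|$. Repeating this contradicts the boundedness of the trajectories.

Thus each line parallel to $e_1$ contains at most one starting point of a trapped trajectory. These points form a Borel set, which is null by Fubini's theorem. By Lemma 4, almost no trajectory has a trapped tail. ∎

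### 4.4 Growth of the first component

In this subsection, $c>c_*$ and $\eta\ge c\rho$. Then $\epsilon=O(\eta)$, and $\tau:=\rho\sigma/\eta\le\sigma/c<\tau_*$. Fix constants

$$
\frac{1-\tau_*}{2}<x_0<x_1<x_2<\frac{1-\sigma/c}{2}.
$$

Let $p_t=|v_{t,1}|$ and $\theta_t=(1-n_{t,1}^2)^{1/2}$. Call a time $t$ *inner* if $r_t\le1/2+k_d/4$, and *outer* otherwise.

**Lemma 7.** *There is a $\theta_*>0$ such that the following hold on every settled trajectory.*

1. *If $t$ is outer, then $t+1$ is inner and $p_{t+2}\ge(1+a)p_{t+1}-C\epsilon$.*
2. *If $t$ is inner, then $p_{t+1}=(1-r_t)|n_{t,1}|+O(\epsilon)$ and $p_{t+2}\ge p_t+a|n_{t,1}|\theta_t^2-C\epsilon$.*
3. *If $t$ is inner, $\theta_t\le\theta_*$ and $p_t\le x_2$, then $p_{t+2}\ge p_t+a\epsilon$ and $r_{t+2}\le r_t+C(\theta_t+\epsilon)$.*

*Proof.* Drop the subscript $t$ from $r$, $n$ and $\theta$. By (2), $p_{t+1}=|1/r-1|\,p_t+O(\epsilon)$ and

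$$
r_{t+1}^2=(1-r)^2+\sum_in_i^2(1-k_i)(2r-1-k_i)+O(\epsilon). \tag{8}
$$

Suppose that $t$ is outer. We have $k_i(2r-1-k_i)\le(r-1/2)^2$, and the bound on $J$ gives $\sum_in_i^2(1/k_i-1)\le1/r-1+O(\sqrt\epsilon)$. Therefore

$$
r_{t+1}^2\le(1-r)^2+\Big(\frac1r-1\Big)\Big(r-\frac12\Big)^2+O(\sqrt\epsilon)=\frac{1-r}{4r}+O(\sqrt\epsilon).
$$

So $r_{t+1}\le1/2-a$, which proves part 1.

Suppose that $t$ is inner. Then $1-r\ge1/4$ and $2r-1-k_i\le-k_d/2$. By (8), $r_{t+1}\le1-r-a\theta^2+C\epsilon$, so

$$
\frac1{r_{t+1}}-1\ge\frac r{1-r}+a\theta^2-C\epsilon .
$$

Multiplying by $p_{t+1}$ proves part 2.

If also $\theta$ is small, then $r_{t+1}\ge1/8$, so $v_{t+2}$ is smooth in $(r,n,\eta,\rho)$, including at $r=0$. Let $s=\mathrm{sign}(n_1)$. At $n=se_1$, two applications of (2) give $v_{t+2}=v_t+O(\epsilon)$ and

$$
s\,v_{t+2,1}=r+\eta(1-2r)-s\rho\sigma+O(\epsilon^2). \tag{9}
$$

The bound on $r_{t+2}$ follows by smoothness. At $\epsilon=0$, both steps reverse the sign of the first coordinate, and the calculation for part 2 gives $s\,v_{t+2,1}\ge p_t$. Now expand in $(\eta,\rho)$. The first-order coefficients are within $O(\theta)$ of those in (9), so

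$$
p_{t+2}\ge p_t+\eta(1-\tau-2r)-C\epsilon(\theta+\epsilon).
$$

Since $r\le x_2/\sqrt{1-\theta^2}$, part 3 holds if $\theta_*$ is small. ∎

These inequalities leave only two possibilities.

**Lemma 8.** *On a settled trajectory, either $p_t\ge x_1$ for all large $t$, or $|n_{t,1}|=O(\epsilon)$ for all $t\ge1$.*

*Proof.* Let $m_t=\min\{p_t,p_{t+1}\}$. For a large constant $K$,

$$
m_t\ge K\epsilon\quad\text{implies}\quad p_{t+2}\ge\min\{m_t+a\epsilon,\ x_1\}.
$$

For outer $t$, this follows from part 1 of Lemma 7. For inner $t$, it follows from part 2 if $\theta_t>\theta_*$ or $p_t>x_2$, and from part 3 otherwise. So, if $m_t\ge K\epsilon$ for some $t$, induction gives the first alternative.

Suppose instead that $m_t<K\epsilon$ for all $t$. Let $K'$ be a much larger constant, and suppose that some inner $t$ has $|n_{t,1}|\ge K'\epsilon$. By part 2, $p_{t+1}\ge K\epsilon$. Hence $p_t,p_{t+2}<K\epsilon$, and so

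$$
a|n_{t,1}|\theta_t^2\le(K+C)\epsilon .
$$

For large $K'$, this gives $\theta_t^2\le1/2$. Then $|n_{t,1}|\ge1/2$, so $\theta_t=O(\sqrt\epsilon)$ and $r_t=O(\epsilon)$.

Part 3 now gives $p_{t+2}\ge p_t+a\epsilon$ and $r_{t+2}=O(\sqrt\epsilon)$. So $t+2$ is inner and $|n_{t+2,1}|\ge a\sqrt\epsilon\ge K'\epsilon$. The argument repeats forever and makes $p_t$ unbounded, which is impossible.

Thus $|n_{t,1}|<K'\epsilon$ at all inner times. An outer time $t\ge1$ follows an inner one, so it has $|n_{t,1}|\le2p_t=O(\epsilon)$. ∎

**Lemma 9.** *There is an attracting two-cycle with points $v=\frac12(\pm1-\tau)e_1+O(\epsilon)$. Every settled trajectory with $p_t\ge x_1$ for all $t$ converges to it.*

*Proof.* Write $v=(x,q)$ with $q\in\mathbb R^{d-1}$, and let $X=[x_0,1-x_0]$. For $x\in X$ and small $q$, the two-step map $F^2:(x,q)\mapsto(x'',q'')$ is smooth. At $\epsilon=0$, it fixes $(x,0)$ and commutes with $q\mapsto-q$. Together with (3) and (9), this gives

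$$
x''=x+\eta(1-\tau-2x)+O(\|q\|^2+\epsilon^2),\qquad q''=M(x)q+O(\|q\|^3+\epsilon),
$$

where $M(x)$ is diagonal with entries $1-\frac{k_j(1-k_j)}{x(1-x)}$. On $X$ we have $|1-2x|<\tau_*$, so $\|M(x)\|\le1-a$.

For a large constant $K$, the convex set $\Omega=X\times\{\|q\|\le K\epsilon\}$ is therefore mapped into itself. On $\Omega$, the same expansion gives

$$
DF^2=\begin{pmatrix}1-2\eta+O(\epsilon^2)&O(\epsilon)\\O(\epsilon)&M(x)+O(\epsilon)\end{pmatrix}.
$$

So $F^2$ is a contraction of $\Omega$ in the norm $\max\{|x|,\|q\|/\sqrt\epsilon\}$. Its fixed point has $x=(1-\tau)/2+O(\epsilon)$.

It remains to show that the trajectory enters $\Omega$. Summing (5) gives a time with $E_t=O(\epsilon)$. Since $|n_{t,1}|\ge x_1/R$, (6) implies that $r_t+r_{t+1}=1+O(\sqrt\epsilon)$, and that $v_t$ and $v_{t+1}$ are within $O(\sqrt\epsilon)$ of opposite halves of the first axis. One of them has $x\in X$ and $q=O(\sqrt\epsilon)$.

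From then on, as long as $x\in X$, each double step moves $x$ by $O(\epsilon)$ and shrinks $\|q\|$ geometrically until it is below $K\epsilon$. But $x$ cannot leave $X$. Consecutive iterates have first components of magnitudes $x$ and $1-x+O(\epsilon)$, and both are at least $x_1$. ∎

### 4.5 Below the threshold

For smaller step sizes, we must rule out every two-cycle, including those with a point very near the singularity.

**Lemma 10.** *Let $c<c_*$. For small $\rho$ and all $\eta\le c\rho$, the matrix $DF^2$ has spectral radius greater than one at every two-cycle contained in $\{r\le R\}$.*

*Proof.* Otherwise, there is a sequence with $\rho\to0$ of two-cycles $v=rn$, $v'=r'n'$ with spectral radius at most one. Adding the two instances of (2) gives

$$
A(n+n')=-\eta\Lambda(v+v')-\tfrac\rho2\Lambda\big(T(n)+T(n')\big)+O(\rho^2). \tag{10}
$$

Hence $n'=-n+O(\rho)$ and $An=(r+r')n+O(\rho)$. Along a subsequence, $r\to x$, $r'\to x'$, and $n$ tends to an eigenvector with eigenvalue $k_i=x+x'$.

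By (3), $rr'DF^2$ converges to a matrix that has the eigenvalue $xx'+k_j(k_j-k_i)$ for each $k_j\ne k_i$. The spectral radius of this limit is at most $xx'$. Taking $j=1$ rules out $k_i<1$. So $k_i=1$, and $k_j(1-k_j)\le2xx'$ for all $j$. Since $(x-x')^2=1-4xx'$, we get $|x-x'|\le\tau_*$.

The eigenvalue $1$ is simple, so $n=\pm e_1+O(\rho)$ and $n'=\mp e_1+O(\rho)$. These are unit vectors, so $n_1+n_1'=O(\rho^2)$. The first coordinate of (10) now reads

$$
\eta|v_1+v_1'|=\rho\sigma+O(\rho^2).
$$

In the limit, $\sigma\le c|x-x'|\le c\tau_*$, which contradicts $c<c_*$. ∎

### 4.6 Combining the lemmas

For part 2 of Theorem 1, the assumption $\Delta_2>0$ gives $V=e_1^\perp$. By Theorem 2, almost surely the settled tail does not satisfy the second alternative of Lemma 8. Lemma 9 then gives convergence. Since $w=\eta\rho(\Lambda^{-1}v+O(\eta\rho))$, undoing the rescaling gives the stated points.

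For part 1, take a point of a two-cycle, and let $E^u$ be the expanding subspace of $DF^2$ there. By Lemma 10, $E^u\ne\{0\}$. Choose adapted norms on $E^u$ and on its invariant complement. In a small open ball around the point, $F^2$ preserves the cone of differences whose $E^u$ component is the larger one, and expands that component by a fixed factor. So each translate of $E^u$ contains at most one point whose $F^2$-orbit stays in the ball, and these points form a null set.

Countably many such balls cover all the points of two-cycles. A trajectory that converges to a two-cycle must enter one of the corresponding null sets. By Lemma 4, this has probability zero. ∎

## 5 Proof of Theorem 3

In this section and the next, we rescale so that $\lambda_2=1$, and keep the notation $k_i=\lambda_i^2$. Since $\Delta_2<0$, we can fix $j\ge3$ with

$$
k_1(k_1-1)<k_j(1-k_j). \tag{11}
$$

Let $\eta=c\rho$. For a constant $b\ge2$ chosen below, start from

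$$
\ell_0(w)=\tfrac12w^\top\Lambda w+\tfrac{bc}{6}w_2^3 .
$$

Cut off the cubic term outside a small fixed interval of $w_2$, so that $\ell_0$ is strongly convex. We will find a cycle on the second axis, and then stabilize it without moving it.

### 5.1 A long cycle

The second axis is invariant. At $w=\eta\rho ze_2$, SAM replaces $z$ by $f_\pm(z)$, according to the sign of $z$, where

$$
f_\pm(z)=(1-\eta)z\mp1-\tfrac{b\eta}{2}(1\pm\eta z)^2 .
$$

**Lemma 11.** *There are arbitrarily small $\eta$ for which this map has a periodic orbit $Z$ with the following properties.*

1. *The extreme points of $Z$ are $\pm1+O(\eta)$, and the points nearest to zero are $\pm\zeta$, where $\zeta=\eta(b-1)/2+O(\eta^2)$.*
2. *Its positive points near $x$ have spacing $\eta(b-1+2x)+O(\eta^2)$. Its negative points near $-x$ have spacing $\eta(b+1-2x)+O(\eta^2)$.*
3. *For $0<|z|\le3$, one step multiplies the distance from $z$ to $Z$ by at most $1-\eta/2$.*

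*Proof.* On bounded sets, $f_\pm'=1-\eta+O(\eta^2)$, and $g=f_-\circ f_+$ satisfies

$$
g(z)=z-\eta(b-1+2z)+O(\eta^2).
$$

Let $\zeta$ solve $g(\zeta)=-\zeta$. Put $z_0=f_-(-\zeta)$ and $z_{s+1}=g(z_s)$, and let $N(\eta)$ be the first index with $z_N\le-\zeta$. This index is locally constant in $\eta$ unless $z_N=-\zeta$, and it tends to infinity as $\eta\to0$. So $z_N=-\zeta$ for some arbitrarily small values of $\eta$.

For these values, $z_{N-1}=\zeta$. Also, for $s<N$,

$$
f_+(z_s)\le f_+(z_0)=-\zeta-(b+1)\eta+O(\eta^2)<0 .
$$

Therefore $z_0,f_+(z_0),z_1,\dots,z_{N-1},f_+(z_{N-1}),-\zeta$ is an orbit of period $2N+1$, and it satisfies parts 1 and 2. Part 3 holds because the point of $Z$ nearest to $z$ has the same sign as $z$. ∎

From now on, $\eta\to0$ through these values.

### 5.2 Transverse growth

By (4), a step from $z\in Z$ multiplies an infinitesimal displacement along $e_i$, for $i\ne2$, by

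$$
\mu_i(z)=1-\eta\lambda_i-k_i/r(z),\qquad\text{where } r(z)=|z|(1+O(\eta^2)).
$$

Let $\Pi_i=\prod_{z\in Z}\mu_i(z)$. The next lemma shows that the cycle is unstable along $e_1$, but contracts area in the plane of $e_1$ and $e_j$.

**Lemma 12.** *If $b$ is large enough, then $|\Pi_1|\to\infty$, $\Pi_1\Pi_j\to0$, and $\Pi_i\to0$ for all $i\ge3$.*

*Proof.* Lemma 11 and a Riemann sum give

$$
\limsup\ \eta\log|\Pi_i|\le\int_0^1\log\Big|1-\frac{k_i}{x}\Big|\left(\frac1{b-1+2x}+\frac1{b+1-2x}\right)dx .
$$

The singularity at $x=k_i$ is handled by truncating the logarithm from below. The one at zero is harmless, because the $s$th closest point of $Z$ is at distance at least $as\eta$. For $i=1$, no truncation is needed, and the sum converges to the integral.

As $b\to\infty$, the integral times $b/2$ tends to $h(k_i)$, where

$$
h(k)=k\log k+(1-k)\log|1-k| .
$$

This function is negative on $(0,1)$ and positive on $(1,\infty)$. It remains to show that $h(k_1)+h(k_j)<0$.

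For $0<s<1/4$, define $\kappa>0$ and $k<1/2$ by $\kappa(1+\kappa)=s=k(1-k)$. Using $\log(1+\kappa)\le\kappa$, $\log(1-k)\ge-k\log4$ and $\log(1/s)\ge\log4$, we get

$$
\frac{d}{ds}h(1+\kappa)=\frac{\log\frac1s+2\log(1+\kappa)}{1+2\kappa}\le\log\frac1s\le\frac{\log\frac1s+2\log(1-k)}{1-2k}=-\frac d{ds}h(k).
$$

Integrating, and using (11) and the symmetry $h(k)=h(1-k)$,

$$
h(k_1)\le\int_0^{k_1(k_1-1)}\log\frac1s\,ds<\int_0^{k_j(1-k_j)}\log\frac1s\,ds\le-h(k_j).\qquad∎
$$

### 5.3 Cancelling the instability

Fix $b$ as in Lemma 12. As $z\downarrow0$ and $\eta\to0$,

$$
\left|\frac{\mu_j(z)\,\mu_j(f_+(z))}{\mu_1(z)\,\mu_1(f_+(z))}\right|\to\frac{k_j(1-k_j)}{k_1(k_1-1)}>1 .
$$

Each of the two single-step ratios also has a finite nonzero limit. Choose a small constant $z_*>0$. Let $z'$ and $z''$ be the first and last of the points $f_+(z_s)$ with $0<z_s\le z_*$. Let $Q$ be the product of $\mu_j/\mu_1$ over the steps strictly between them. There are $\Theta(1/\eta)$ such steps, so $|Q|\ge e^{a/\eta}$.

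Now add $\chi(w_2)w_1w_j$ to the loss. On the second axis, this leaves the gradient unchanged and alters only the $(1,j)$ and $(j,1)$ entries of the Hessian. The ascent points of the cycle have $w_2=\rho(\pm1+\eta z)$. They are at distance at least $a\rho^3$ from each other and from the iterates. Take $\chi$ to be a sum of two smooth bumps of radius $\rho^4$, with heights $\gamma'$ and $\gamma''$, centered at the ascent points of $z'$ and $z''$.

By (4), only the Jacobians at $z'$ and $z''$ change. For a bump of height $\gamma$, the block on $\mathrm{span}\{e_1,e_j\}$ becomes

$$
\begin{pmatrix}\mu_1&-\gamma(\eta+\lambda_j/r)\\-\gamma(\eta+\lambda_1/r)&\mu_j\end{pmatrix}.
$$

At these two points, $r$, $|\mu_1|$ and $|\mu_j|$ are bounded above and below by positive constants. So the product of the blocks over one period has

$$
\text{trace}=\Pi_1+\Pi_j+\gamma'\gamma''\left(c_1\Pi_1Q+c_2\Pi_j/Q\right),
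$$

where $c_1$ and $c_2$ do not depend on the heights, and their magnitudes are bounded above and below.

Since $|\Pi_j|\le|\Pi_1|$, we can make the trace zero with $|\gamma'|=|\gamma''|=O(|Q|^{-1/2})$. The determinant is then $(1+o(1))\Pi_1\Pi_j$, which tends to zero. Both eigenvalues of the block are therefore inside the unit circle. So are the remaining $\Pi_i$, and so is the multiplier along the axis, because $0<f_\pm'<1$. The cycle is attracting.

Finally, choose admissible values $\rho_m$ with $\rho_1$ small and $\rho_{m+1}\le\rho_m^4$, and let $\chi$ be the sum of all their bumps. The iterates and ascent points of the $m$th cycle have $a\rho_m^3\le|w_2|\le2\rho_m$, so they miss the bumps of the other scales. The bumps have heights at most $e^{-a/\rho_m}$ and radii $\rho_m^4$. Hence $\chi$ is $C^\infty$, vanishes to infinite order at zero, and is small in $C^2$.

Multiply $\chi(w_2)w_1w_j$ by a fixed compactly supported cutoff that equals one near the origin, and add it to $\ell_0$. The result is strongly convex, has Hessian $\Lambda$ at the origin, and has $\sigma=0$. ∎

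## 6 Drifting Towards Sharp Minima

The bounce along $e_1$ produces descent on the top eigenvalue, so a bounce along $e_2$ should produce descent on the second, whatever happens to the first. We now use this to lead SAM into the trap.

Let $\ell$ and $\rho_m$ be as constructed in Section 5. For $\lambda_0\in(\lambda_2,\lambda_1)$, let $\Lambda_0$ be the diagonal matrix whose second entry is $\lambda_0$ and whose other diagonal entries are $\lambda_d$. Define

$$
\tilde\ell(w,y)=\tfrac12\cos^2(y)\,w^\top\Lambda_0w+\sin^2(y)\,\ell(w).
$$

The global minima are the points $(0,y)$. The largest Hessian eigenvalue is $\lambda_0$ at $y=0$. It takes its maximum value $\lambda_1$, and is simple, at $y=\pm\pi/2$.

**Theorem 13.** *For all but countably many $\lambda_0\in(\lambda_2,\lambda_1)$, and all large $m$, the following holds. Run SAM on $\tilde\ell$ with $\rho=\rho_m$ and $\eta=c\rho_m$. Let $w_0$ have any density on the unit ball, and let $y_0$ be independent and uniform on $[-\varsigma,\varsigma]$. With probability tending to one as $\varsigma\to0$, the iterates converge to an attracting periodic orbit within $O(\eta\rho)$ of one of the sharpest minima $(0,\pm\pi/2)$.*

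*Proof.* Choose $\lambda_0$ so that $c\rho_m\lambda_0$ is transcendental for every $m$. Recall that $\lambda_2=1$, so that $\lambda_0<\lambda_1<1.1$ by (11). Let $S$ denote the update.

*The invariant plane.* The plane of points $(xe_2,y)$ is invariant. For small $x$, the loss there is

$$
\tfrac12\lambda(y)x^2+\tfrac{bc}{6}\sin^2(y)\,x^3,\qquad \lambda(y)=\lambda_0\cos^2y+\sin^2y .
$$

The normalized gradient is $\mathrm{sign}(x)(1,\psi)/\sqrt{1+\psi^2}$, where $\psi=\partial_y\tilde\ell/\partial_x\tilde\ell=O(|x\sin2y|)$ is analytic. Replacing $\mathrm{sign}(x)$ by a fixed sign gives two analytic maps $S_\pm$. Each preserves the strip $|x|\le\rho$, since the new $x$ is a convex combination of $x$ and $\mp\rho/\sqrt{1+\psi^2}$.

Put $x=\eta\rho z$. For $0<|z_t|\le3$, substitution in (1) gives

$$
z_{t+1}=z_t-\mathrm{sign}(z_t)\lambda(y_t)+O(\rho),\qquad
y_{t+1}=y_t+\frac{\eta\rho^2}{2}(\lambda_0-1)(1+O(\rho))\sin2y_t. \tag{12}
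$$

So the region $|z|\le3$, $0<|y|<\pi/2$ is invariant, and $y_t\to\pm\pi/2$ on every infinite trajectory in it. The update of $z$ then tends uniformly to $f_\pm$. By part 3 of Lemma 11, $\mathrm{dist}(z_t,Z)\to0$.

At $y=\pm\pi/2$, the Jacobian does not couple $w$ and $y$. By Theorem 3 and (12), the two copies of $Z$ there are attracting. Let $\mathcal B$ be the union of their basins. It is open, and contains every point of the region whose trajectory never reaches $z=0$.

*The route from $y=0$.* The slice $y=0$ is invariant, and the loss on it is quadratic with top eigenvector $e_2$. Let $p$ be the point of its two-cycle with $z=\lambda_0/(2-\eta\lambda_0)$. By (4), $DS^2(p)$ is diagonal. Its entries along the slice lie in $[0,1)$, and its $y$ entry is some $\mu>1$, by (12).

We use Poincaré's parametrization theorem (see Cabré, Fontich and de la Llave, 2005). At a saddle of an analytic planar local diffeomorphism, the local unstable curve has an analytic parametrization in which the map is multiplication by the unstable eigenvalue. This gives an analytic curve $\Gamma$ in the invariant plane, tangent to the $y$ direction, with $\Gamma(0)=p$ and $S^2(\Gamma(u))=\Gamma(\mu u)$.

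Apply any fixed sequence of $t$ maps $S_\pm$ to $\Gamma(u)$. The resulting $z$ coordinate is analytic in $u$. With $\vartheta=1-\eta\lambda_0$, its value at $u=0$ is

$$
\frac{\lambda_0}{1+\vartheta}\Big(\vartheta^t+(1+\vartheta)\sum_{i<t}\pm\vartheta^i\Big).
$$

The bracket is an integer polynomial in $\vartheta$ with constant term $\pm1$, so it is nonzero by transcendence. Each of these countably many analytic functions therefore has isolated zeros. Hence $\Gamma(u)\in\mathcal B$ for all but countably many small $u$.

*Random initialization.* The slice and the curve are both invariant. So there are smooth coordinates $(e,u)$ near $p$, in which $\Gamma(u)=(0,u)$ and the slice is $u=0$, such that

$$
S^2(e,u)=\big(B(e,u)\,e,\ \mu u\,(1+E(e,u))\big),\qquad \sup\|B\|<1,\quad E=O(\|e\|),
$$

with $B$ and $E$ smooth. Here $\eta$ and $\rho$ are fixed.

By the quadratic theorem quoted in Section 1, for almost every $w_0$ there is a $t_0$ for which $S^{t_0}(w_0,0)$ is as close to $p$ as we wish. The $u$ coordinate of $S^{t_0}(w_0,y_0)$ has nonzero derivative at $y_0=0$, because, by (4), each step multiplies an infinitesimal $y$ by $1+O(\eta)$.

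Take $y_0=\mu^{-i}\xi$, with $|\xi|\le\xi_0$ for a small $\xi_0=\xi_0(w_0)$. During the next $i$ double steps, $e$ and $E$ decay geometrically, and $u$ stays small. By dominated convergence for the product of the factors $1+E$,

$$
S^{t_0+2i}(w_0,\mu^{-i}\xi)\to\Gamma(c_0\xi)\qquad\text{as }i\to\infty,
$$

for some $c_0=c_0(w_0)\ne0$. Since $\mathcal B$ is open, almost every such $\xi$ has $(w_0,\mu^{-i}\xi)\in\mathcal B$ for all large $i$.

So the fraction of $y_0\in[-\varsigma,\varsigma]$ with $(w_0,y_0)\notin\mathcal B$ tends to zero along $\varsigma=\mu^{-i}\xi_0$. Intermediate values of $\varsigma$ cost at most a factor $\mu$. Integrating over $w_0$ completes the proof. ∎

The top two eigenvalues cross once along this route. After the crossing, the top eigenvalue is $\lambda_d\cos^2y+\lambda_1\sin^2y$, and (12) is gradient *ascent* on it with a step size of order $\eta\rho^2$. This is the same order as the descent step found by Bartlett et al. (2023, Theorem 20). There is no contradiction, because their calculation starts from the bounce along the top eigenvector.

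## 7 Conclusions and Open Problems

For small $\eta$ and $\rho$, almost sure convergence to a two-cycle extends from quadratics to all smooth losses with $\eta/\rho$ above $c_*$ and $\Delta_2>0$. The first condition is needed for every loss. The second is needed for some loss with each offending spectrum in which $\lambda_2$ is simple. We have not treated the boundary cases $\eta/\rho\to c_*$ and $\Delta_2=0$, or spectra with $\Delta_2<0$ and $\lambda_2=\lambda_3$.

The two obstructions differ in how typical they are. The loss of the two-cycle is generic, but Theorem 1 does not say that alignment with $e_1$ is lost, or describe the motion that follows. At the threshold, a multiplier of the two-cycle passes through $-1$, in the direction whose $\lambda_j^2$ is closest to $\lambda_1^2/2$. Does the resulting motion regularize that interior eigenvalue?

The traps, in contrast, are finely tuned. We construct them for a sparse sequence of $(\eta,\rho)$, and the initialization scale in Theorem 13 depends on $\rho$. Can one analytic loss have traps at arbitrarily small scales? How much noise is needed to destroy them?

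Finally, Theorems 1 and 2 concern isolated minima. Along a manifold of minimizers, $c_*$ and $\Delta_2$ change as SAM drifts. Does SAM follow the gradient flow of the top eigenvalue for as long as both conditions hold, and what happens when one of them fails?
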